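\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\maj}{maj}

\begin{document}

\title{Polar Codes for Broadcast Channels with Receiver Message Side Information and Noncausal State, with Capacity Results for Additive Interference in Symmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sima and Chen constructed polar codes for two-receiver, binary-input broadcast channels with receiver message side information and with state known noncausally at the encoder. Their rate region has two layers and is tight for degraded channels. We extend both the codes and the class of channels on which they are optimal. For any number of receivers and any finite alphabets, we achieve a Marton-type region with complexity $O(N\log N)$ and error probability $O(2^{-N^\beta})$, $\beta<\frac12$. It can be strictly larger than the two-layer region even for two receivers and binary input. We then determine the capacity region of a class of non-degraded channels, in which each receiver is hit by one of two arbitrarily correlated modulo-additive interferences, and all receivers have the same fully symmetric noise up to individual erasure rates. In particular, the two-receiver binary multicast channel with crossover probability $p$, whose interferences differ with probability $q$, has capacity $1-\frac12h(p)-\frac12h(p*q)$. This closes a gap left by Khisti, Erez, Lapidoth and Wornell. The converse rests on a subadditivity inequality for mutual information. For binary symmetric noises of unequal strengths we find the two-receiver sum capacity, and the two-receiver capacity region when one receiver is noiseless. For an odd number of equally noisy binary receivers with sufficiently rare i.i.d.\ interferences, we prove that cancelling the majority interference achieves the multicast capacity.
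\end{abstract}

\section{Introduction}
Polar codes \cite{arikan,at} achieve the capacity of a point-to-point channel with complexity $O(N\log N)$ and error probability $O(2^{-N^\beta})$ for every $\beta<\frac12$. They have been adapted to source coding \cite{source,ku}, asymmetric channels \cite{hy}, broadcast channels \cite{goela,mondelli,runge} and Gelfand-Pinsker channels \cite{ku,engad}.

Sima and Chen \cite{sc} studied the two-receiver broadcast channel with receiver message side information (BCSI) and noncausal state. Each receiver knows the private message of the other, and the encoder knows the state sequence $S$ in advance. Their main theorem says that, for binary input and binary $V_1,V_2$ subject to three positivity conditions, polar codes achieve
\begin{equation}\label{eq:sc}
\begin{split}
R_0+R_1&\le I(V_1,V_2;Y_1)-I(V_1,V_2;S),\\
R_0+R_2&\le I(V_1;Y_2)-I(V_1;S).
\end{split}
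\end{equation}
They also showed that \eqref{eq:sc}, with general auxiliary alphabets, is the capacity region when $(X,S)\to Y_1\to Y_2$ is a Markov chain.

Larger regions are known by random coding. Nair, El Gamal and Chia \cite{nec} and Piantanida and Shamai \cite{ps} combined Marton coding with Gelfand-Pinsker coding \cite{gp} for a common message, and Asadi, Ong and Johnson \cite{aoj} included message side information. Matching converses are scarce. They cover degraded channels \cite{sc,ps}, channels where a receiver knows the state \cite{os,aoj}, and some deterministic and Gaussian channels \cite{nec,kelw}. Tightness cannot be presumed, since Marton's bound can be strictly suboptimal for the ordinary broadcast channel \cite{hll}.

Perhaps the simplest noisy channel outside these classes is
\begin{equation}\label{eq:binary}
Y_k=X\oplus S_k\oplus Z_k,\qquad Z_k\sim \mathrm{Bern}(p_k),\quad p_k\le\tfrac12,
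\end{equation}
where the encoder knows the interferences $S_k$ but not the noises $Z_k$. The simulations in \cite{sc} use the degraded case $S_1=S_2$. For two receivers with $p_1=p_2=p$ and $q=\Pr\{S_1\ne S_2\}$, Khisti, Erez, Lapidoth and Wornell \cite[Sec.~III-A, Remark~5]{kelw} bounded the common-message capacity $C_0$ by
\begin{equation}\label{eq:kelw}
1-\tfrac12h(p)-\tfrac12h(p*q)\ \le\ C_0\ \le\ 1-\tfrac12h(p)-\tfrac12h(q).
\end{equation}
Here $h$ is the binary entropy function and $p*q=p(1-q)+q(1-p)$. At $p=q=0.1$ the bounds are about $0.425$ and $0.531$. To our knowledge this gap has remained open.

This paper improves the result of \cite{sc} in two steps. First, we construct polar codes for any number of receivers, any finite alphabets and any number of auxiliary variables, without positivity conditions (Theorem~\ref{thm:polar}). The region is of the usual Marton type, and for two receivers it contains the inner bound of \cite{aoj} for this model. The contribution here is the low-complexity code. It follows the random binning viewpoint of \cite{osrb} and replaces the two opposite chains of \cite{sc} by a planar array, which each receiver decodes in its own direction. Related uses of chaining and of shifted sums appear in \cite{yb} and \cite{zigzag}.

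Second, we prove that these codes are optimal on non-degraded channels. Our main result, Theorem~\ref{thm:main}, gives the whole capacity region when there are two additive interferences over a finite abelian group and the receivers have a common fully symmetric noise, up to erasures. It implies that the lower bound in \eqref{eq:kelw} is the capacity for all $p$ and $q$. Theorem~\ref{thm:unequal} gives exact results for \eqref{eq:binary} with unequal noise levels. Theorem~\ref{thm:rare} treats any number of noisy receivers whose interferences rarely disagree.

Section~II gives the model and the polarization tools. Section~III presents the coding scheme and treats degraded channels. Section~IV proves the capacity results for non-degraded channels, and Section~V concludes.

\section{Models and Notations}
\subsection{Channel Model}
All alphabets are finite and logarithms are to base $2$. A sequence is written $X^{1:n}$, with $i$-th entry $X^i$. For a set $\cF$ we write $U_\cF=(U_j)_{j\in\cF}$ and $\rho(\cF)=\sum_{j\in\cF}\rho_j$.

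A $K$-receiver BCSI with noncausal state is a memoryless channel $P_{Y_1,\dots,Y_K|X,S}$ with an i.i.d.\ state $S\sim P_S$. The messages $M=(M_0,\dots,M_K)$ have rates $R_0,\dots,R_K$. They are uniform and independent of each other and of the state. The encoder maps $(M,S^{1:n})$ to $X^{1:n}$. Receiver $k$ knows the messages $M_j$ with $j\notin\{0,k\}$ and must recover $(M_0,M_k)$ from $Y_k^{1:n}$. The capacity region is the closure of the set of rate tuples for which the average error probability can be made to vanish. It depends only on $P_S$ and the marginal channels $P_{Y_k|X,S}$. The common-message, or multicast, capacity is the largest $R_0$ in the region.

We put $r_k=R_0+R_k$. By Fano's inequality, codes with vanishing error probability satisfy
\begin{equation}\label{eq:fano}
n(r_k-\epsilon_n)\le I\big(M_0,M_k;Y_k^{1:n}\,\big|\,(M_j)_{j\notin\{0,k\}}\big)\le I(M;Y_k^{1:n}),\qquad \epsilon_n\to0 .
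\end{equation}

We say that \emph{polar codes achieve} $(R_0,\dots,R_K)$ if, for all $\epsilon>0$ and $\beta<\frac12$, there are deterministic codes of lengths $N\to\infty$, each built from a bounded number of polar transforms, with rates at least $(1-\epsilon)R_k$, encoding and decoding complexity $O(N\log N)$, and error probability $O(2^{-N^\beta})$. Complexity counts arithmetic operations. The implied constants may depend on everything except $N$.

\subsection{Polarization}
Let $n$ be a power of two and let $G_n$ be the polar matrix. For binary $X$ let $Z(X|Y)=2\sum_y\sqrt{P_{X,Y}(0,y)P_{X,Y}(1,y)}$. Then $Z(X|Y)^2\le H(X|Y)$, and the maximum a posteriori estimate of $X$ from $Y$ errs with probability at most $Z(X|Y)$.

\begin{proposition}[\cite{at,source,hy}]\label{prop:pol}
Let $(X^{1:n},Y^{1:n})$ be i.i.d.\ with $X$ binary, let $V^{1:n}=X^{1:n}G_n$, and put $Z_i=Z(V^i|V^{1:i-1},Y^{1:n})$. For $0<\beta<\frac12$, the fraction of indices with $Z_i\ge1-2^{-n^\beta}$ tends to $H(X|Y)$, and the fraction with $Z_i\le 2^{-n^\beta}$ tends to $1-H(X|Y)$. The successive conditional laws of the $V^i$ can be computed with $O(n\log n)$ operations in total.
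\end{proposition}

Given $(U_1,\dots,U_J,Y)$ and an ordering of $[1:J]$, the associated \emph{corner} is the vector whose $j$-th entry is the entropy of $U_j$ given $Y$ and the variables preceding $U_j$. We use two facts on polymatroids \cite{edmonds}. A vector $\rho\ge0$ satisfies $\rho(\cF)\le H(U_\cF|Y)$ for all $\cF$ if and only if it lies coordinatewise below a convex combination of corners. A vector satisfies $\rho(\cF)\ge H(U_\cF|U_{\cF^c},Y)$ for all $\cF$ if and only if it lies above such a combination.

\begin{lemma}\label{lem:rw}
Consider $n$ i.i.d.\ copies of $(U_1,\dots,U_J,Y)$, with $n$ a large power of two, and let $\beta<\frac12$.

(a) \emph{Reading.} Suppose $\rho(\cF)>H(U_\cF|U_{\cF^c},Y)$ for all nonempty $\cF$. Then there are numbers $0\le\sigma_j<\rho_j$ with sum $H(U_1,\dots,U_J|Y)$, and \emph{syndromes} of $n\sigma_j+o(n)$ bits computed from $U_j^{1:n}$ alone, such that the syndromes and $Y^{1:n}$ determine all $U_j^{1:n}$ with error probability $O(2^{-n^\beta})$.

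(b) \emph{Writing.} Suppose $\rho\ge0$ and $\rho(\cF)\le H(U_\cF|Y)$ for all $\cF$, and let $0<\theta<1$. Then there are maps $\ext_j$ with outputs of $\lfloor\theta n\rho_j\rfloor$ bits, and a randomized algorithm which, given $Y^{1:n}$ and \emph{payloads} $b_1,\dots,b_J$, produces sequences with $\ext_j(U_j^{1:n})=b_j$ for all $j$. If the payloads are jointly uniform and independent of $Y^{1:n}$, then the law of these sequences together with $Y^{1:n}$ is within total variation distance $O(2^{-n^\beta})$ of the i.i.d.\ law.

All maps and algorithms have complexity $O(n\log n)$.
\end{lemma}
\begin{IEEEproof}
By the two facts above and approximation of the weights, there is a list of $d$ orderings, with $d$ a power of two, whose average corner $\sigma$ satisfies $\sigma_j<\rho_j$ for all $j$ in case (a), and $\sigma_j>\theta\rho_j$ whenever $\rho_j>0$ in case (b). Split the block into $d$ equal parts, one per ordering. By adding letters of probability zero, regard each $U_j$ as a string of bits. In each part take the variables in the given order and transform their bit planes one after another. Apply Proposition~\ref{prop:pol} to each plane, with $Y$ and the earlier planes as side information and with an exponent $\beta'\in(\beta,\frac12)$. Put $\delta_n=2^{-(n/d)^{\beta'}}$.

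For (a), the syndrome of $U_j^{1:n}$ consists of its transformed bits with $Z_i>\delta_n$. By the chain rule there are $n\sigma_j+o(n)$ of them. Successive cancellation recovers the other bits with error probability $O(n\delta_n)$.

For (b), let $\ext_j$ output a fixed set of $\lfloor\theta n\rho_j\rfloor$ transformed bits with $Z_i\ge1-\delta_n$. The algorithm copies the payloads into these positions. It draws every other bit from its conditional law under the i.i.d.\ model, and arbitrarily after a history of probability zero. By the chain rule, the divergence of the i.i.d.\ law from the generated law is the sum, over payload positions, of one minus the conditional entropy of that bit. Each term is at most $1-Z_i^2\le2\delta_n$. Pinsker's inequality completes the proof.
\end{IEEEproof}

\section{Polar Codes for BCSI with Noncausal State}
\begin{theorem}\label{thm:polar}
Consider a $K$-receiver BCSI with noncausal state and finite alphabets. Fix a law $P_{U_1,\dots,U_J,X|S}$, sets $\cD_1,\dots,\cD_K\subseteq[1:J]$, and a vector $\rho\ge0$ with
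\begin{equation}\label{eq:rho}
\rho(\cF)\le H(U_\cF|S)\qquad\text{for all }\cF\subseteq[1:J].
\end{equation}
Then polar codes achieve every rate tuple satisfying
\begin{equation}\label{eq:region}
R_0+R_k\le\rho(\cD_k)-H(U_{\cD_k}|Y_k),\qquad k=1,\dots,K.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:nested}
Suppose the sets $\cD_k$ are nested. Take an ordering in which each of them is an initial segment, and let $\rho$ be its corner. Then \eqref{eq:region} becomes $r_k\le I(U_{\cD_k};Y_k)-I(U_{\cD_k};S)$. For $J=K=2$ this is \eqref{eq:sc}, with no restriction to binary alphabets and no positivity conditions.
\end{remark}

\begin{remark}
For $K=2$, the inner bound \cite[Theorem~2]{aoj} reads $r_1\le a_1$, $r_2\le a_2$ and $r_1+r_2\le a_1+a_2-I(U_1;U_2|U_3,S)$, where $a_k=I(U_k,U_3;Y_k)-I(U_k,U_3;S)$. It follows from Theorem~\ref{thm:polar} with $\cD_k=\{k,3\}$, $\rho_3=H(U_3|S)$ and $\rho_k=\max\{0,\,r_k-a_k+H(U_k|U_3,S)\}$ for $k=1,2$.
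\end{remark}

\begin{remark}
Applied to blocks of $\ell$ channel uses, Theorem~\ref{thm:polar} shows that polar codes achieve every point of the capacity region. Indeed, take a good code of length $\ell$, let $J=1$ and $U_1=M$, and use \eqref{eq:fano}. This gives no bound on $\ell$ and no formula for the region. In all the capacity results below, $\ell=1$ suffices.
\end{remark}

To see that the enlargement can be strict, we use the channel of \cite[Sec.~III]{nec}, up to relabeling. The state is uniform on $\{1,2\}$, the input is a bit, and $Y_k$ equals $X$ if $S=k$ and $0$ otherwise.

\begin{proposition}
On this channel Theorem~\ref{thm:polar} achieves $r_1=r_2=\frac12$. This point lies outside the closed convex hull of \eqref{eq:sc} and its mirror image, even if $V_1,V_2$ have arbitrary finite alphabets.
\end{proposition}
\begin{IEEEproof}
For achievability let $X$ be uniform and independent of $S$, and take $U_k=Y_k$, $\cD_k=\{k\}$ and $\rho_k=\frac12$.

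Since $I(V;Y)-I(V;S)=I(V;Y|S)-I(V;S|Y)$, the two bounds in \eqref{eq:sc} add up to at most
\[
H(Y_1|S)+H(Y_2|S)-I(V_1;S|Y_1)-I(V_1;S|Y_2)-H(Y_2|V_1,S)\le1 .
\]
By the support lemma \cite{ek} the left side attains its maximum. Suppose the maximum is $1$. Then $X$ is uniform given $S$ and the last three terms vanish. Let $P_{sx}$ be the law of $V_1$ given $(S,X)=(s,x)$. The two conditional independences give $P_{10}=(P_{20}+P_{21})/2$ and $P_{20}=(P_{10}+P_{11})/2$, so $P_{20}\ge P_{21}/4$. But $H(Y_2|V_1,S)=0$ forces $P_{20}$ and $P_{21}$ to have disjoint supports. Hence the maximum is below $1$. The mirror image is handled by symmetry.
\end{IEEEproof}

The next two subsections prove Theorem~\ref{thm:polar}.

\subsection{Polar Coding Protocol}
\emph{Parameters.} Discard the receivers with $r_k=0$. Put $\psi_k(\cD)=\rho(\cD)-H(U_\cD|Y_k)$, and replace $\cD_k$ by a maximizer of $\psi_k$ of least cardinality. This preserves \eqref{eq:region}. For nonempty $\cF\subseteq\cD_k$ we now have
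\[
\rho(\cF)-H(U_\cF|U_{\cD_k\setminus\cF},Y_k)=\psi_k(\cD_k)-\psi_k(\cD_k\setminus\cF)>0 .
\]
So Lemma~\ref{lem:rw}(a) applies to $(U_{\cD_k},Y_k)$. It gives syndrome rates $\sigma_{jk}<\rho_j$, $j\in\cD_k$, with $\sum_{j\in\cD_k}(\rho_j-\sigma_{jk})=\psi_k(\cD_k)\ge r_k$. Given $\epsilon\in(0,1)$, choose $\theta<1$ so that, for all $k$,
\begin{equation}\label{eq:fit}
\sigma_{jk}<\theta^2\rho_j\quad(j\in\cD_k),\qquad \sum_{j\in\cD_k}(\theta^2\rho_j-\sigma_{jk})>(1-\epsilon)r_k .
\end{equation}
Then choose an integer $t$ with
\begin{equation}\label{eq:t}
\theta(t+K)(t+K^2)<t^2 .
\end{equation}

\emph{Blocks.} Transmission has $L$ stages. Each stage has $t^2$ blocks of length $n$, indexed by $z\in[1:t]^2$. In each block the encoder runs Lemma~\ref{lem:rw}(b), with the state in the role of $Y$, to write one payload into each $U_j^{1:n}$. It then draws the input letter by letter from $P_{X|U_1,\dots,U_J,S}$.

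Each block is also assigned $\lceil(1-\epsilon)nR_k\rceil$ fresh bits of $M_k$, for $k=0,\dots,K$. After generating block $z$, the encoder forms \emph{packets} $\tau_{jk}(z)$ of $\lfloor\theta^2n\rho_j\rfloor$ bits. For $j\in\cD_k$, the packet begins with receiver $k$'s syndrome of the block's sequence $U_j^{1:n}$. The block's bits of $M_0$ and $M_k$ are placed in the remaining positions of the packets $\tau_{jk}(z)$, $j\in\cD_k$. They fit for large $n$ by \eqref{eq:fit}. Unused positions are zero, and $\tau_{jk}(z)=0$ if $j\notin\cD_k$ or $z\notin[1:t]^2$. Thus every packet with first index $j$ is a function of the block's sequence $U_j^{1:n}$ and of its message bits.

\emph{Encoding.} Let $v_k=(k,k^2)$. When a stage is complete, the encoder computes the sums
\begin{equation}\label{eq:sums}
\Sigma_j(w)=\bigoplus_{k=1}^K\tau_{jk}(w-v_k),\qquad w\in[1:t+K]\times[1:t+K^2].
\end{equation}
By \eqref{eq:t}, for large $n$ the sums with index $j$ fit into the $t^2$ payloads of $U_j$ in the next stage, and they are placed there. Unused payload bits, including all those of stage $1$, are zero. Before a payload is written, an independent uniform dither known to all terminals is added to it. Each stage depends only on the previous one, so the encoder works in a single pass.

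The sums of stage $L$ are sent to the receivers one at a time, using the observation in \cite[Lemma~1]{sc}. By \eqref{eq:rho} and \eqref{eq:region}, $r_k>0$ implies $I(U_{\cD_k};Y_k)>I(U_{\cD_k};S)$. By data processing, $P_{Y_k|X,S}(\cdot|x,s)$ must then depend on $x$ for some state $s$ of positive probability. Two suitable maps from states to inputs, which differ only at this $s$, induce a binary-input memoryless channel with distinct output laws. A point-to-point polar code has positive rate on that channel. So this final phase takes at most $\kappa t^2n$ channel uses, with $\kappa$ independent of $n$ and $L$.

\emph{Decoding.} Receiver $k$ treats the stages in the order $L,\dots,1$. Suppose it knows the sums $\Sigma_j$, $j\in\cD_k$, of the current stage. It visits the blocks $z=(z_1,z_2)$ in increasing order of $\lambda_k(z)=z_2-2kz_1$. By \eqref{eq:sums},
\begin{equation}\label{eq:peel}
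\tau_{jk}(z)=\Sigma_j(z+v_k)\oplus\bigoplus_{k'\ne k}\tau_{jk'}(z+v_k-v_{k'}),
\end{equation}
and
\[
\lambda_k(z+v_k-v_{k'})=\lambda_k(z)-(k-k')^2<\lambda_k(z).
\]
Hence each packet on the right of \eqref{eq:peel} is zero or belongs to a block already visited. For such a block the receiver has decoded $U_j^{1:n}$, $j\in\cD_k$, and the bits of $M_0$ and $M_k$. It knows the other message bits as side information, so it can compute these packets.

The receiver thereby obtains $\tau_{jk}(z)$ for all $j\in\cD_k$. It reads off its message bits and recovers the sequences $U_j^{1:n}$, $j\in\cD_k$, by Lemma~\ref{lem:rw}(a). When the stage is finished, it applies $\ext_j$ and removes the dithers. This yields the sums of the previous stage.

\subsection{Error Probability and Complexity}
Because of the dithers, the payloads of each block are uniform and independent of that block's states. By Lemma~\ref{lem:rw}(b), the variables of the block are within $O(2^{-n^\beta})$ of the i.i.d.\ law. Call a block bad if some receiver's reading algorithm fails when given the correct syndromes. Each block is bad with probability $O(2^{-n^\beta})$. If no block is bad and the final phase succeeds, the induction above shows that all receivers decode correctly.

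The number of blocks does not depend on $n$, so the total length is $N=\Theta(n)$ and the complexity is $O(N\log N)$. A union bound, applied with a slightly larger $\beta$, gives error probability $O(2^{-N^\beta})$. By averaging, the dithers and the $O(N)$ random numbers used by the encoder can be fixed without increasing it. The rates are at least $(1-\epsilon)R_kL/(L+\kappa)$. Since $\epsilon$ and $L$ are arbitrary, Theorem~\ref{thm:polar} follows.

\subsection{Degraded BCSI with Noncausal State}
The next statement extends \cite[Theorem~3]{sc} to $K$ receivers. Its common-message case is in \cite{ps}, and the converse is the same argument.

\begin{theorem}\label{thm:deg}
If $(X,S)\to Y_1\to\cdots\to Y_K$ is a Markov chain, the capacity region is the closure of the set of tuples with
\[
R_0+R_k\le I(U_k,\dots,U_K;Y_k)-I(U_k,\dots,U_K;S),\qquad k=1,\dots,K,
\]
for some $P_{U_1,\dots,U_K,X|S}$. Polar codes achieve it.
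\end{theorem}
\begin{IEEEproof}
Achievability is Remark~\ref{rem:nested}. For the converse put $\bar Y_k=(Y_k,\dots,Y_K)$ and $V_k^i=(M,S^{i+1:n},\bar Y_k^{1:i-1})$. By the Csisz\'ar sum identity \cite{ek} and the independence of $S^i$ and $(M,S^{i+1:n})$,
\begin{align*}
I(M;Y_k^{1:n})&\le\sum_i\big[I(V_k^i;\bar Y_k^i)-I(S^{i+1:n};\bar Y_k^i|M,\bar Y_k^{1:i-1})\big]\\
&=\sum_i\big[I(V_k^i;\bar Y_k^i)-I(V_k^i;S^i)\big].
\end{align*}
Degradedness gives $I(V_k^i;\bar Y_k^i)=I(V_k^i;Y_k^i)$. Now let $i$ be uniform on $[1:n]$, put $U_k=(i,V_k^i)$, and use \eqref{eq:fano}. Each $U_k$ determines $U_{k+1},\dots,U_K$, so the stated bounds follow.
\end{IEEEproof}

\section{Non-Degraded BCSI with Additive Interference}
Let $\cX$ be a finite abelian group of order $m\ge2$. We call a channel $W$ with input alphabet $\cX$ \emph{fully symmetric} if it acts as follows. It draws $\Pi\in[0,1]$ from a fixed finitely supported law. It keeps the input with probability $1-\Pi$, and otherwise replaces it by a uniformly chosen different letter. It outputs the result together with $\Pi$. Up to equivalence, this class contains the $m$-ary symmetric and erasure channels and all binary-input output-symmetric channels with finite output. Let $C$ be the capacity of $W$, which is attained by the uniform input. A tilde denotes the output of $W$, so $\tilde A$ is $A$ observed through $W$.

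Let the state be $S=(S_1,S_2)\in\cX^2$, with an arbitrary joint law. Split the receivers into two sets $\mathcal K_1$ and $\mathcal K_2$. A receiver $k\in\mathcal K_a$ observes $X+S_a$ through $W$, followed by an erasure channel that delivers its input with probability $\eta_k$. The encoder knows neither the noise nor the erasures.

\begin{theorem}\label{thm:main}
In this model, let $W$ be fully symmetric, and put $T=S_2-S_1$ and $\Delta=I(T;\tilde T)$. The capacity region is the set of tuples such that, for some $\lambda\in[0,1]$,
\begin{equation}\label{eq:main}
\begin{aligned}
R_0+R_k&\le\eta_k\,(C-\lambda\Delta), && k\in\mathcal K_1,\\
R_0+R_k&\le\eta_k\,\big(C-(1-\lambda)\Delta\big), && k\in\mathcal K_2 .
\end{aligned}
\end{equation}
Polar codes achieve it.
\end{theorem}

\begin{corollary}
For the channel \eqref{eq:binary} with $K=2$, $p_1=p_2=p$ and $q=\Pr\{S_1\ne S_2\}$, the capacity region is given by
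\[
R_0+R_1\le1-h(p),\qquad R_0+R_2\le1-h(p),\qquad 2R_0+R_1+R_2\le2-h(p)-h(p*q).
\]
In particular, $C_0$ equals the lower bound in \eqref{eq:kelw}.
\end{corollary}

\begin{remark}
Suppose $\Delta>0$ and all $\eta_k>0$. Then there are two pairs $(x,s)$ with the same $x+s_1$ and different $x+s_2$, and also two pairs with these roles reversed. So no receiver is degraded with respect to a receiver of the other set, and Theorem~\ref{thm:deg} does not apply.
\end{remark}

\subsection{A Subadditivity Inequality}
\begin{lemma}\label{lem:sub}
Let $W$ be fully symmetric and used memorylessly. Let $A^{1:n},B^{1:n}\in\cX^n$ have an arbitrary joint law, and let $T^i=g(A^i,B^i)$ for some $g:\cX^2\to\cX$. Then
\begin{equation}\label{eq:sub}
I(T^{1:n};\tilde T^{1:n})\le I(A^{1:n};\tilde A^{1:n})+I(B^{1:n};\tilde B^{1:n}).
\end{equation}
\end{lemma}

For vectors $A,B$ and an independent vector $Z$ of i.i.d.\ $m$-ary symmetric noise, the lemma gives
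\[
H(A-B+Z)+H(Z)\le H(A+Z)+H(B+Z).
\]
For independent $A$ and $B$ this is the Kaimanovich-Vershik inequality \cite{kv}. For dependent $A$ and $B$ it was known with $H(A-B)$ in place of $H(A-B+Z)$ \cite[Sec.~2]{gmt}, and that weaker form yields exactly the upper bound in \eqref{eq:kelw}.

\begin{IEEEproof}
\emph{Step 1: a scalar inequality.} For a value $p$ of $\Pi$ put $b=p/(m-1)$ and $c=1-p-b$. With $\ell(u)=-u\log u$, define
\[
\varphi_p(u)=\ell(b+cu)-(1-u)\,\ell(b)-u\,\ell(b+c),\qquad \varphi(u)=\E\,\varphi_\Pi(u),\qquad 0\le u\le 1.
\]
For any finite random variable $A$ put $\Phi(A)=\sum_a\varphi(P_A(a))$. If $A$ takes values in $\cX$, then given $\Pi=p$ the output letter $a$ has probability $b+cP_A(a)$, and the noise has entropy $(m-1)\ell(b)+\ell(b+c)$. Hence $\Phi(A)=I(A;\tilde A)$ in that case.

The function $\varphi$ is continuous and concave, with $\varphi(0)=\varphi(1)=0$. On $(0,1)$ we have $b+cu>0$, and
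\[
-u\varphi_p''(u)=\frac{c^2}{\ln 2}\cdot\frac{u}{b+cu}
\]
is nondecreasing because $b\ge0$. So $-u\varphi''(u)$ is nondecreasing. We claim that
\begin{equation}\label{eq:scalar}
\varphi(uv)\le v\varphi(u)+u\varphi(v),\qquad u,v\in[0,1].
\end{equation}
This is trivial for $u=0$. For fixed $u>0$, the right side minus the left side vanishes at $v=0$ and at $v=1$. Its second derivative in $v$ is $\frac uv\,[v\varphi''(v)-uv\,\varphi''(uv)]\le0$. It is therefore nonnegative, which proves \eqref{eq:scalar}.

\emph{Step 2: one letter.} Let $\tilde A,\tilde B,\tilde T$ be generated by independent uses of $W$. Apply \eqref{eq:scalar} with $u=P_A(a)$ and $v=P_{B|A}(a'|a)$, and sum over $a$ and $a'$. This gives
\[
\Phi(A,B)\le I(A;\tilde A)+I(B;\tilde B|A).
\]
A concave function vanishing at $0$ is subadditive, so merging letters cannot increase $\Phi$. Thus $I(T;\tilde T)=\Phi(T)\le\Phi(A,B)$. On the other hand, $H(\tilde B|\tilde A)\ge H(\tilde B|A,\tilde A)=H(\tilde B|A)$, so
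\[
I(A,B;\tilde A,\tilde B)=I(A;\tilde A)+H(\tilde B|\tilde A)-H(\tilde B|B)\ge I(A;\tilde A)+I(B;\tilde B|A).
\]
With $V=(A,B)$ and $O=(\tilde A,\tilde B)$, we have shown that
\begin{equation}\label{eq:mc}
I(V;O)\ge I(V;\tilde T)\qquad\text{for every law of }V.
\end{equation}

\emph{Step 3: $n$ letters.} Inequality \eqref{eq:mc} says that one channel is more capable than another. This relation passes to memoryless extensions \cite{km}, by the following argument. Let $E_i=(O^{1:i-1},\tilde T^{i+1:n})$. Given $V^i$, the pair $(O^i,\tilde T^i)$ is independent of $(V^{1:n},E_i)$. Therefore
\[
I(V^{1:n};O^i,E_i)-I(V^{1:n};\tilde T^i,E_i)=I(V^i;O^i|E_i)-I(V^i;\tilde T^i|E_i)\ge0,
\]
where \eqref{eq:mc} is applied for each value of $E_i$. The sum over $i$ telescopes and gives
\[
I(T^{1:n};\tilde T^{1:n})\le I(V^{1:n};O^{1:n})=H(\tilde A^{1:n},\tilde B^{1:n})-H(\tilde A^{1:n}|A^{1:n})-H(\tilde B^{1:n}|B^{1:n}).
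\]
Subadditivity of entropy now yields \eqref{eq:sub}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Achievability.} As in \cite{kelw}, each interference is cancelled part of the time. Let $B$ be uniform on $\cX$ and let $Q\in\{1,2\}$ equal $2$ with probability $\lambda$, with $B,Q,S$ independent. Put $U_1=(B,Q)$ and $X=B-S_Q$. Then $X+S_1$ is uniform, and it equals $B$ if $Q=1$ and $B-T$ if $Q=2$. Since $\Phi$ is invariant under permutations of $\cX$, we get $I(U_1;Y_k)=\eta_k(C-\lambda\Delta)$ for $k\in\mathcal K_1$. The set $\mathcal K_2$ is symmetric. As $I(U_1;S)=0$, Remark~\ref{rem:nested} with $J=1$ gives \eqref{eq:main}.

\emph{Converse.} Put $A_a=X+S_a$ and $\pi_a=\frac1nI(A_a^{1:n};\tilde A_a^{1:n}|M)$ for $a=1,2$. Whatever the encoder does, $A_2^{1:n}-A_1^{1:n}=T^{1:n}$ is i.i.d.\ and independent of $M$. Applying Lemma~\ref{lem:sub} for each value of $M$ gives
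\begin{equation}\label{eq:pi}
\pi_1+\pi_2\ge\Delta .
\end{equation}
Let $k\in\mathcal K_a$, and drop the subscript $a$ from $A_a$. For a fixed set $\mathcal E$ of unerased positions, the chain rule and further conditioning give
\[
I\big(A^{1:n};(\tilde A^i)_{i\in\mathcal E}\,\big|\,M\big)\ge\sum_{i\in\mathcal E}\big[H(\tilde A^i|M,\tilde A^{1:i-1})-H(\tilde A^i|A^i)\big].
\]
Summed over all $i$, the brackets equal $n\pi_a$. Averaging over $\mathcal E$ thus gives $I(A^{1:n};Y_k^{1:n}|M)\ge n\eta_k\pi_a$. Since $M\to A^{1:n}\to Y_k^{1:n}$ is a Markov chain,
\begin{equation}\label{eq:loss}
I(M;Y_k^{1:n})=I(A^{1:n};Y_k^{1:n})-I(A^{1:n};Y_k^{1:n}|M)\le n\eta_k(C-\pi_a).
\end{equation}
By \eqref{eq:pi} there is $\lambda_n\in[0,1]$ with $\pi_1\ge\lambda_n\Delta$ and $\pi_2\ge(1-\lambda_n)\Delta$. Combining \eqref{eq:loss} with \eqref{eq:fano} along a subsequence on which $\lambda_n$ converges proves \eqref{eq:main}.

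\subsection{Unequal Noise Levels}
\begin{theorem}\label{thm:unequal}
Consider \eqref{eq:binary} with $K=2$, $p_1\le p_2$ and $q=\Pr\{S_1\ne S_2\}\le\frac12$.

(a) The maximum of $2R_0+R_1+R_2$ over the capacity region is $2-h(p_1)-h(p_2*q)$.

(b) If $p_1=0$, the capacity region is the set of tuples such that, for some $d\in[0,q]$,
\[
R_0+R_1\le1-h(q)+h(d),\qquad R_0+R_2\le1-h(p_2*d).
\]
Polar codes achieve these rates.
\end{theorem}
\begin{IEEEproof}
(a) Take $X=U_1\oplus S_1$ with $U_1$ uniform and independent of $S$. This gives $r_1=1-h(p_1)$ and $r_2=1-h(p_2*q)$. For the converse, define $\pi_1,\pi_2$ as above, with $W$ the binary symmetric channel of crossover probability $p_2$. By data processing, $I(A_k^{1:n};Y_k^{1:n}|M)\ge n\pi_k$ for both $k$. As in \eqref{eq:loss}, $r_k-\epsilon_n\le1-h(p_k)-\pi_k$. Add these bounds and use \eqref{eq:pi} with $\Delta=h(p_2*q)-h(p_2)$.

(b) Write $T=S_1\oplus S_2$ as $U_2\oplus N$, where $N\sim\mathrm{Bern}(d)$ is independent of $U_2$ and $U_2\to T\to S$ is a Markov chain. Let $U_1$ be an independent uniform bit and put $X=U_1\oplus U_2\oplus S_1$. Then $Y_1=U_1\oplus U_2$, $Y_2=U_1\oplus N\oplus Z_2$ and $I(U_1,U_2;S)=h(q)-h(d)$. Remark~\ref{rem:nested} with $\cD_1=\{1,2\}$ and $\cD_2=\{1\}$ gives the stated rates.

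For the converse define $d\in[0,q]$ by $nh(d)=H(T^{1:n}|M,Y_1^{1:n})$. Then
\[
H(Y_1^{1:n}|M)\ge I(T^{1:n};Y_1^{1:n}|M)=n\big(h(q)-h(d)\big).
\]
Mrs.~Gerber's lemma \cite{wz,ek} states that $H(T^{1:n}|V)=nh(d)$ implies $H(T^{1:n}\oplus Z_2^{1:n}|V)\ge nh(p_2*d)$, whenever the i.i.d.\ noise is independent of $(T^{1:n},V)$. Since $Y_2=Y_1\oplus T\oplus Z_2$, it gives $H(Y_2^{1:n}|M)\ge H(Y_2^{1:n}|M,Y_1^{1:n})\ge nh(p_2*d)$. Now use \eqref{eq:fano} and $H(Y_k^{1:n})\le n$, along a subsequence on which $d$ converges.
\end{IEEEproof}

\subsection{More Than Two Interferences}
Consider \eqref{eq:binary} with any $K$, with $0<p_k<\frac12$, and with an arbitrary joint law of $(S_1,\dots,S_K)$. Put
\[
f_k(u)=h(p_k*u)-h(p_k),\qquad \gamma_k=f_k'(0)=(1-2p_k)\log\frac{1-p_k}{p_k}.
\]
Call positive weights $\mu_1,\dots,\mu_K$ with sum $1$ \emph{tie-free} if no signed sum $\sum_k\pm\mu_k\gamma_k$ vanishes. Let $\maj(S)$ be the majority of the bits $S_k$ under the voting weights $\mu_k\gamma_k$, and let $\alpha_k=\Pr\{S_k\ne\maj(S)\}$.

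\begin{theorem}\label{thm:rare}
For all $p_1,\dots,p_K\in(0,\frac12)$ and all tie-free weights there is $\delta_0>0$ with the following property. If the probability $\delta$ that $S_1,\dots,S_K$ are not all equal is at most $\delta_0$, then the maximum of $\sum_k\mu_k(R_0+R_k)$ over the capacity region is $\sum_k\mu_k\big(1-h(p_k*\alpha_k)\big)$. Polar codes achieve it.
\end{theorem}

\begin{IEEEproof}
Taking $X=U_1\oplus\maj(S)$, with $U_1$ uniform and independent of $S$, achieves $r_k=1-h(p_k*\alpha_k)$ for all $k$. The converse uses an auxiliary receiver, in the spirit of \cite{gn}.

\emph{Step 1: reduction to one letter.} We may take the noises to be independent. Put $F=X\oplus\maj(S)$, $T_k=S_k\oplus\maj(S)$ and $T=(T_1,\dots,T_K)$. Then $Y_k=F\oplus T_k\oplus Z_k$ and $\Pr\{T\ne0\}=\delta$. For a law $Q$ of $(F,T)$ under which $T$ stays in the support of $P_T$, define
\[
t_k=Q(F\oplus T_k=1),\qquad b_k=Q(T_k=1),\qquad \Lambda=\sum_{\tau}Q(T=\tau)\sum_kf_k\big(Q(F=1|T=\tau)\big),
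\]
and let $D$ be the divergence $D(Q_T\|P_T)$.

Let $O=(T,Y_1,\dots,Y_K)$. Take for $Q$ the conditional law of $(F^i,T^i)$ given $(M,O^{1:i-1})$, and let $\E$ denote the average over this history and over a uniform $i\in[1:n]$. Then $\E b_k=\alpha_k$, and
\begin{equation}\label{eq:r1}
\tfrac1nH(Y_k^{1:n}|M)\ge\tfrac1n\sum_iH(Y_k^i|M,O^{1:i-1})=h(p_k)+\E f_k(t_k).
\end{equation}
We also have
\[
H(T)+\sum_kh(p_k)\le\tfrac1nH(O^{1:n}|M)\le H(T)-\E D+\sum_kh(p_k)+\E\Lambda .
\]
The first inequality follows by conditioning the outputs on $F^{1:n}$ as well as on $T^{1:n}$. The second follows from the chain rule, with the entropy of the outputs at time $i$ bounded by the sum of their entropies given $T^i$ and the history. Hence $\E(D-\Lambda)\le0$.

It now suffices to find $\nu>0$ such that, for every $Q$,
\begin{equation}\label{eq:psi}
\sum_k\mu_k\big[f_k(t_k)-f_k(\alpha_k)-f_k'(\alpha_k)(b_k-\alpha_k)\big]+\nu(D-\Lambda)\ge0 .
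\end{equation}
Indeed, averaging \eqref{eq:psi} gives $\sum_k\mu_k\E f_k(t_k)\ge\sum_k\mu_kf_k(\alpha_k)$. The converse then follows from \eqref{eq:r1}, \eqref{eq:fano} and $H(Y_k^{1:n})\le n$.

\emph{Step 2: constants.} Each $f_k$ is concave, symmetric about $\frac12$, and zero at $0$. Let $\gamma=\max_k\gamma_k$, so that $|f_k'|\le\gamma$. Let $\Gamma<\infty$ bound all $|f_k''|$ on $[0,1]$. Let $\xi>0$ be the least absolute value of a signed sum $\sum_k\pm\mu_k\gamma_k$. By the definition of the majority,
\begin{equation}\label{eq:margin}
\sum_k\mu_k\gamma_k(1-2T_k)\ge\xi .
\end{equation}
Put
\[
a=\min\Big\{\frac14,\frac{\xi}{4\Gamma}\Big\},\quad c=\frac12\min\big\{\xi,f_1(a),\dots,f_K(a)\big\},\quad \nu=\frac{c}{K\gamma},\quad \omega_0=\min\Big\{a,\frac c{2\gamma},\frac\nu\Gamma\Big\}.
\]
These constants do not depend on the law of $S$. Assume $\delta\le\omega_0$, and write $\omega=Q(T\ne0)$ and $e=Q(F=1)$. Complementing $F$ does not change \eqref{eq:psi}, so we may assume $e\le\frac12$.

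\emph{Step 3: the case $\omega\le\omega_0$.} We first show that
\begin{equation}\label{eq:growth}
\sum_k\mu_k\big[f_k(t_k)-f_k(b_k)\big]\ge ce .
\end{equation}
Suppose $e\le a$. The difference $t_k-b_k$ is the mean of $F(1-2T_k)$ under $Q$. So $|t_k-b_k|\le e$, and \eqref{eq:margin} gives $\sum_k\mu_k\gamma_k(t_k-b_k)\ge\xi e$. Both $t_k$ and $b_k$ lie in $[0,2a]$, where $|f_k'-\gamma_k|\le2a\Gamma\le\xi/2$. The left side of \eqref{eq:growth} is therefore at least $\xi e/2\ge ce$.

Suppose instead that $a<e\le\frac12$. Since $|t_k-e|\le\omega$ and $b_k\le\omega$, we get $f_k(t_k)-f_k(b_k)\ge f_k(a)-2\gamma\omega\ge c$. This proves \eqref{eq:growth}.

From $f_k(u)\le\gamma u$ we get $\nu\Lambda\le\nu K\gamma e=ce$. By \eqref{eq:growth} and Taylor's theorem, the left side of \eqref{eq:psi} is then at least
\[
\nu D-\frac\Gamma2\sum_k\mu_k(b_k-\alpha_k)^2 .
\]
Both $\alpha_k$ and $b_k$ lie in $[0,\omega_0]$, where the binary divergence has second derivative at least $1/\omega_0$ in its first argument. By data processing, $D\ge(b_k-\alpha_k)^2/(2\omega_0)$ for each $k$. (If $\alpha_k=0$, then $b_k=0$.) Since $\omega_0\le\nu/\Gamma$, \eqref{eq:psi} follows.

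\emph{Step 4: the case $\omega>\omega_0$.} Data processing gives $D\ge\omega_0\log(1/\delta)-1$. The terms of \eqref{eq:psi} other than $\nu D$ add up to at least $-(1+\gamma+\nu K)$. So \eqref{eq:psi} holds once $\delta$ is below a threshold that depends only on $\omega_0,\nu,\gamma$ and $K$.
\end{IEEEproof}

For odd $K$ and equal noise levels, equal weights are tie-free, and i.i.d.\ interferences make all $\alpha_k$ equal. This gives the following.

\begin{corollary}
Let $K$ be odd and $p_1=\dots=p_K=p\in(0,\frac12)$. There is $q_0=q_0(K,p)>0$ such that, for i.i.d.\ $\mathrm{Bern}(q)$ interferences with $q\le q_0$, the common-message capacity of \eqref{eq:binary} is $1-h(p*\alpha)$. Here $\alpha$ is the probability that $S_1$ differs from the majority of $S_1,\dots,S_K$. For $K=3$, $\alpha=q(1-q)$.
\end{corollary}

\section{Conclusion}
We extended the polar coding theorem of \cite{sc} to any number of receivers, arbitrary finite alphabets and a larger rate region, with the same orders of complexity and error probability. The codes achieve the capacity region of degraded channels. They also achieve it on non-degraded channels with two additive interferences and a common fully symmetric noise up to erasures, which settles the noisy two-receiver binary multicast problem of \cite{kelw}.

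Two cases are only partly resolved. For two receivers with distinct positive crossover probabilities, we have the sum capacity but not the whole region. For more than two different interferences, our converse requires that they rarely disagree and that the weights be tie-free.

\end{document}
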